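\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathcal{T}r}
\newcommand{\Trc}{\mathcal{T}r_{\mathrm{rel}}}
\newcommand{\cc}{\operatorname{cl}\operatorname{conv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Rates of Relaxation in Nonconvex Fractional\\
Control Problems of Sobolev Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
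\maketitle

\begin{abstract}
We determine how well controls with $N$ equal time steps approximate the relaxed
trajectories of a Sobolev type control system of fractional order $0<\alpha<1$,
with mixed nonconvex constraints imposed at the grid points. The data are
Lipschitz in the state and the control and $\alpha$-H\"older in time, and the
nonlocal term has a small Lipschitz constant. In Hilbert spaces, the error in the
trajectories and in the optimal values is at most a constant times
$N^{-\alpha}(\sum_{m\le N}m^{2\alpha-2}\sigma_m^2)^{1/2}$, where $\sigma_m$ are
the singular values of the inverse Sobolev operator $K$. For every $K$, one linear
autonomous system attains this bound for all $N$, up to a constant. In separable
Banach spaces, the worst-case order is $\min\{\alpha,1-\theta\}$, where $\theta$
is the vector balancing exponent of $K$.
\end{abstract}

\section{Introduction}

Equations of Sobolev type carry an operator under the time derivative. They go back
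to models of filtration in fissured media \cite{BZK}, and their fractional versions
add the memory of the medium \cite{FWZ,KST}. When such a system is controlled under
nonconvex constraints, an optimal control need not exist. One then solves a
convexified problem and imitates its solution by fast switching.

Relaxation theorems justify this procedure. Liu, Liu and Fu \cite{LLF} proved one
for fractional evolution equations. Debbouche, Nieto and Torres \cite{DNT} took up
the question for equations $L\,{}^C\!D^\alpha_t[Mx]+Ex=f$ in Banach spaces, with
several controls, mixed constraints, a nonlocal condition and a minimax cost. One
of their stated motives is numerical computation. Their conclusions, however, are
qualitative: they do not tell how many steps a given accuracy requires.

Rates are known for equations of order one. In $\R^d$, the Euler scheme was
analyzed by Dontchev and Farkhi \cite{DF} for convex inclusions, and by Grammel
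\cite{Gr} and Sandberg \cite{Sa1,Sa2} for nonconvex ones. Sandberg obtains order
one with a constant that grows with $d$. The rounding estimates of mixed-integer
control \cite{HS,SBD} concern finitely many modes. Maurey's sampling argument
\cite{Pi} gives order $1/2$ for a single sum in any Hilbert space, but does not use
the decay of singular values. For fractional systems, Sopasakis \cite{So} studies
sampled controls with linear dynamics and convex control sets. We know of no sharp
rate for the class of systems in \cite{DNT}, where both the state space and the
control set may be infinite dimensional.

Here we find this rate for $0<\alpha<1$. We assume that the data are Lipschitz in
the state and the control and $\alpha$-H\"older in time, and that the nonlocal term
has a small Lipschitz constant. Let $K:=M^{-1}L^{-1}$. In Hilbert spaces, we prove
that the Hausdorff distance between the relaxed trajectories and those generated by
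$N$ equal steps is at most a constant times
\begin{equation}\label{eq:rho}
\rho_N:=N^{-\alpha}\Big(\sum_{m=1}^N m^{2\alpha-2}\sigma_m^2\Big)^{1/2},
\end{equation}
where $\sigma_m$ are the singular values of $K$. If $KE$ is bounded, for instance
if $E=0$, then a single linear autonomous system satisfies the reverse inequality
for all $N$. For $\sigma_m\asymp m^{-s}$, $s\ge0$, formula \eqref{eq:rho} becomes
\begin{equation}\label{eq:phase}
\rho_N\asymp
\begin{cases}
N^{-\alpha}, & \alpha<s+\frac12,\\
N^{-\alpha}\sqrt{\log(N+1)}, & \alpha=s+\frac12,\\
N^{-s-1/2}, & \alpha>s+\frac12.
\end{cases}
\end{equation}
Thus the memory fixes the rate below a critical order, and the Sobolev operator
fixes it above. In separable Banach spaces, we show that the worst-case order is
$\min\{\alpha,1-\theta\}$, where $\theta$ is the growth exponent of the best signed
sums of vectors from the image of the unit ball under $K$.

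The upper bounds rest on a theorem on signed sums with power-law memory. Its closest
predecessors have no memory. Banaszczyk bounded one signed sum by a
Hilbert--Schmidt norm \cite{Ba1}, and all partial sums of $N$ unit vectors in
$\R^d$ by $C(\sqrt d+\sqrt{\log N})$ \cite{Ba2}. The recent preprint \cite{OA}
removes the term $\sqrt{\log N}$. Summation by parts turns that result into a bound
$C\sqrt d$ for fractional sums. We need the smaller bound
$C(\sum_{m\le d}m^{2\alpha-2})^{1/2}$, for all $d$ at once. We obtain it from a
local lemma for signs, which combines the Gaussian correlation inequality with the
translation method of Guo, Fang and Lu \cite{GFL}, in the form given by Karingula
and Lovett \cite{KL}. The lower bound in Hilbert spaces comes from a relaxed control
supported on the gaps of a Cantor construction, which forces the errors of all
scales to occur at a common instant.

Section~\ref{sec:2} contains the problems, the hypotheses and the known results
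that we use. Section~\ref{sec:3} gives stability estimates and the local lemma.
Balanced selections are constructed in Section~\ref{sec:4}. The rates and their
optimality are proved in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Let $0<\alpha<1$ and $I:=[0,a]$. Let $X,Y,Z,T$ be real separable Banach spaces,
with $Y\ne\{0\}$. We study the system
\begin{gather}
L\,{}^C\!D_t^\alpha[Mx(t)]+Ex(t)=f(t,x(t),u(t)),\quad t\in I,\label{eq:1}\\
x(0)+h(x,\eta)=x_0,\qquad \eta(t):=\int_0^t g(s,x(s),u(s))\,ds\in\R^r,\label{eq:2}\\
u(t)\in U(t,x(t))\quad\text{a.e. on }I,\label{eq:3}
\end{gather}
where ${}^C\!D_t^\alpha$ is the Caputo derivative. Multiple controls are included
by taking $T$ and $U$ to be products. The variable $\eta$ records the running costs
and lets the nonlocal condition depend on the control. We give
$\overline X:=X\times\R^r$ and $\overline Y:=Y\times\R^r$ the $\ell_2$-sum norms,
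and we write
\[
z:=(x,\eta),\qquad \phi:=(f,g),\qquad F(t,x):=\{\phi(t,x,u):u\in U(t,x)\}.
\]
The sup norm is $\|\cdot\|_C$, the distance from a point to a set is $d$, and the
Hausdorff distance is $d_H$. For $\beta>0$, the fractional integral is
$I^\beta w(t):=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}w(s)\,ds$, and $I^0$ is the
identity. We recall that $I^\beta I^{\beta'}=I^{\beta+\beta'}$ and
\begin{equation}\label{eq:hol}
\|I^\beta w\|_C\le\frac{a^\beta\|w\|_\infty}{\Gamma(1+\beta)},\qquad
\|I^\alpha w(t)-I^\alpha w(s)\|\le\frac{2\|w\|_\infty}{\Gamma(1+\alpha)}|t-s|^\alpha .
\end{equation}

Our hypothesis on the operators is the following. It does not require compactness.
\begin{itemize}
\item[(H1)] $L:D(L)\subset Z\to Y$ and $M:D(M)\subset X\to Z$ are linear
bijections with bounded inverses. The operator $E:D(E)\subset X\to Y$ is linear,
$D(M)\subset D(E)$, and $EM^{-1}$ is bounded.
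\end{itemize}
The operators $K:=M^{-1}L^{-1}$, $A:=-L^{-1}EM^{-1}$ and $G:=-EK$ are then bounded,
and $M^{-1}A^\nu L^{-1}=KG^\nu$. As usual, \eqref{eq:1} is understood as
$Mx=Mx(0)+I^\alpha(AMx+L^{-1}f)$. Solving by the Neumann series, we rewrite
\eqref{eq:1}--\eqref{eq:2} as
\begin{equation}\label{eq:mild}
z=\cH(z)+\cG w
\end{equation}
with $w=\phi(\cdot,x,u)$. Here, for $w=(w',w'')\in L^\infty(I,\overline Y)$,
\begin{gather*}
\cG w:=\Big(\sum_{\nu\ge0}KG^\nu I^{(\nu+1)\alpha}w',\ I^1w''\Big),\\
\cH(z):=\big(S_\alpha(\cdot)M[x_0-h(z)],\,0\big),\qquad
S_\alpha(t):=M^{-1}\sum_{\nu\ge0}\frac{t^{\nu\alpha}A^\nu}{\Gamma(1+\nu\alpha)}.
\end{gather*}
Fix $c_0$ such that $\|S_\alpha(t)\|\le c_0$ and
$\|\cG w(t)\|\le c_0(I^\alpha\|w(\cdot)\|)(t)$ for all $t\in I$ and all $w$. On the
remaining data we assume:
\begin{itemize}
\item[(H2)] $\|\phi(t,x,u)-\phi(t',x',u')\|\le
k_1(|t-t'|^\alpha+\|x-x'\|+\|u-u'\|)$ on $I\times X\times T$.
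\item[(H3)] The sets $U(t,x)\subset T$ are nonempty, closed and bounded, and
\[d_H(U(t,x),U(t',x'))\le k_2(|t-t'|^\alpha+\|x-x'\|).\]
\item[(H4)] $x_0\in D(M)$, the map $h:C(I,\overline X)\to D(M)$ satisfies
$\|Mh(z)-Mh(z')\|\le k_3\|z-z'\|_C$, and for some $\lambda>0$
\[c_0k_3e^{\lambda a}+c_0k_1(1+k_2)\lambda^{-\alpha}<1.\]
\end{itemize}
For any $k_1,k_2$, the last inequality holds when $k_3$ is small. It is no
restriction for initial value problems.

For $N\ge1$, put $\tau:=a/N$, $t_j:=j\tau$ and $I_j:=[t_{j-1},t_j[$. A \emph{step
function} is one that is constant on each $I_j$, $1\le j\le N$.

\begin{definition}
Let $z=(x,\eta)\in C(I,\overline X)$ and $w\in L^\infty(I,\overline Y)$ satisfy
\eqref{eq:mild}. We call $w$ the input of $z$, and we call $z$
\begin{itemize}
\item[(1)] an \emph{ordinary trajectory}, $z\in\Tr_U$, if $w=\phi(\cdot,x,u)$ for a
measurable $u$ satisfying \eqref{eq:3};
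\item[(2)] a \emph{relaxed trajectory}, $z\in\Trc$, if $w(t)\in\cc F(t,x(t))$ a.e.;
\item[(3)] an \emph{$N$-step trajectory}, $z\in\Tr_N$, if $w=\phi(\cdot,x,u)$ for a
step function $u$ whose value $u_j$ on $I_j$ belongs to $U(t_{j-1},x(t_{j-1}))$.
\end{itemize}
\end{definition}

Clearly $\Tr_U\subset\Trc$, and $\Tr_N\subset\Tr_U$ if $U$ is constant. Given a
Lipschitz functional $\Psi$ on $C(I,\overline X)$, we denote by $(P)$, $(RP)$ and
$(P_N)$ the problems of minimizing $\Psi$ over $\Tr_U$, $\Trc$ and $\Tr_N$. The
minimax cost of \cite{DNT} is
\[
\Psi(z)=\max_{1\le i\le r}\eta_i(a)=\max_{1\le i\le r}\int_Ig_i(t,x(t),u(t))\,dt .
\]

\begin{remark}
Besides the regularity in time, which sampling requires, our setting departs from
\cite{DNT} in two points that cannot be avoided. First, we convexify $F$ and not
$U$. For the scalar problem ${}^C\!D_t^\alpha x=|u|$, $x(0)=0$, $U=\{-1,1\}$,
convexifying $U$ would admit $x=0$, while the only ordinary state is
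$t^\alpha/\Gamma(1+\alpha)$. Second, a Lipschitz condition on $h$ is not enough.
For ${}^C\!D_t^\alpha x=u\in\{-1,1\}$ with $h=\|x\|_C-x(0)$ and $x_0=0$, the state
$x=0$ is relaxed, while $\Tr_U$ and $\Tr_N$ are empty.
\end{remark}

\begin{definition}
If $X,Y$ are Hilbert spaces, the \emph{singular values} of $K$ are
\[
\sigma_m:=\inf\{\|K|_V\|:V\subset Y\text{ a closed subspace},\
\operatorname{codim}V<m\}.
\]
In arbitrary Banach spaces, the \emph{balancing numbers} and the \emph{balancing
exponent} of $K$ are
\[
\beta_n(K):=\sup_{\|y_1\|,\dots,\|y_n\|\le1}\ \min_{\eps\in\{-1,1\}^n}
\Big\|\sum_{j=1}^n\eps_jKy_j\Big\|,\qquad
\theta:=\limsup_{n\to\infty}\frac{\log\beta_n(K)}{\log n}\in[0,1].
\]
\end{definition}

Neither $\sigma_m$ nor $\beta_n$ increases when $K$ is composed with a contraction,
and $\beta_n$ is nondecreasing in $n$.

We write $\be_j$ for the standard basis of $\R^n$. For a positive definite quadratic
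form $Q$ on $\R^n$, let $\gamma_Q$ be the probability measure with density
proportional to $e^{-Q/2}$. We use three known results.

\begin{lemma}[see {\cite[Lemma 1.4]{KL}}, after \cite{GFL}]\label{lem:KL}
Let $P$ be a finitely supported probability measure on $\R^n$ with mean zero, and
let $v_1,\dots,v_N\in\R^n$. Suppose that, for each $j$, the total variation distance
between $P$ and its translate by $6v_j$ is at most $1/3$. Then
$\sum_j\eps_jv_j\in\operatorname{conv}\operatorname{supp}P$ for some
$\eps\in\{-1,1\}^N$.
\end{lemma}

\begin{lemma}[Gaussian correlation inequality, see \cite{Ro}]\label{lem:GCI}
For closed convex sets $A_1,A_2\subset\R^n$ symmetric about the origin,
$\gamma_Q(A_1\cap A_2)\ge\gamma_Q(A_1)\gamma_Q(A_2)$.
\end{lemma}

The third result is needed only for the Banach space estimate.

\begin{lemma}[see \cite{DNTT}]\label{lem:DNTT}
Let $p$ be a norm on $\R^n$, and suppose that for each $S\subset\{1,\dots,n\}$
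there are signs with $p(\sum_{j\in S}\eps_j\be_j)\le\beta$. Then there is a positive
definite form $Q$ with $Q(\be_j)\le1$ for all $j$ and
$\int p\,d\gamma_Q\le C(1+\log n)^{5/2}\beta$, where $C$ is absolute.
\end{lemma}

Below, $C$ and $c$ are positive constants that may change from line to line. They
never depend on $N$ or on the trajectory, and they depend on $U$ only through $k_2$
and a bound for $U(0,0)$.

\section{Auxiliary Results}\label{sec:3}

We start with a priori bounds and an estimate of Filippov type.

\begin{lemma}\label{lem:fil}
Assume (H1)--(H4).
\begin{itemize}
\item[(1)] Every $z\in\Trc\cup\Tr_N$ and its input $w$ satisfy
$\|z\|_C+\|w\|_\infty\le C$ and $\|z(t)-z(s)\|\le C|t-s|^\alpha$.
\item[(2)] Let $z=(x,\eta)\in C(I,\overline X)$, $u\in L^\infty(I,T)$ and
$\delta:=\|z-\cH(z)-\cG\phi(\cdot,x,u)\|_C$. Then
\[
d(z,\Tr_U)\le C\Big(\delta+\operatorname*{ess\,sup}_{t\in I}d\big(u(t),U(t,x(t))\big)\Big).
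\]
If $u$ is a step function, then also
\[
d(z,\Tr_N)\le C\Big(\delta+\max_j d\big(u_j,U(t_{j-1},x(t_{j-1}))\big)\Big).
\]
In particular, $\Tr_U$ and $\Tr_N$ are nonempty.
\end{itemize}
\end{lemma}

\begin{proof}
We use the equivalent norm
$\|w\|_\lambda:=\operatorname{ess\,sup}_te^{-\lambda t}\|w(t)\|$. In this norm,
$\cH$ has Lipschitz constant $\kappa_0:=c_0k_3e^{\lambda a}$, and
$\|\cG\|\le c_0\lambda^{-\alpha}$. With $\kappa_1:=c_0k_1\lambda^{-\alpha}$,
hypothesis (H4) reads $\kappa_0+\kappa_1(1+k_2)<1$.

(1) If $s\le t$ and $v\in U(s,x(s))$, then
$\|\phi(t,x(t),v)\|\le C+k_1\|x(t)\|+k_1k_2\|x(s)\|$. For both kinds of
trajectories, this gives $\|w\|_\lambda\le C+k_1(1+k_2)\|z\|_\lambda$. By
\eqref{eq:mild}, $\|z\|_\lambda\le C+(\kappa_0+\kappa_1(1+k_2))\|z\|_\lambda$, which
bounds $z$ and $w$. Both $\cG w$ and $\cH(z)-\cH(z)(0)$ have the form $I^\alpha\xi$
with $\|\xi\|_\infty\le C$. The H\"older estimate follows from \eqref{eq:hol}.

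(2) The map $z\mapsto\cH(z)+\cG\phi(\cdot,x,u)$ is a contraction with constant
$\kappa_0+\kappa_1$. Its fixed point $z_u=(x_u,\eta_u)$ satisfies
\begin{equation}\label{eq:zu}
\|z-z_u\|_C\le C\delta,\qquad
\|z_u-z_{u'}\|_\lambda\le\frac{\kappa_1}{1-\kappa_0-\kappa_1}\|u-u'\|_\lambda .
\end{equation}
Let $\mathcal U(u)$ be the set of measurable selectors of $t\mapsto U(t,x_u(t))$.
By the measurable selection theorem \cite{HP} and (H3), the map $\mathcal U$ has
nonempty closed values in $L^\infty(I,T)$ and is a multivalued contraction with
constant $\kappa:=k_2\kappa_1/(1-\kappa_0-\kappa_1)<1$. The Covitz--Nadler iteration
\cite{CN} gives a fixed point $u^*$ with
$\|u-u^*\|_\lambda\le2(1-\kappa)^{-1}d(u,\mathcal U(u))$. Then $z_{u^*}\in\Tr_U$,
and the first estimate follows from \eqref{eq:zu} and (H3).

For the second estimate, argue in the space of step functions, with $\mathcal U(u)$
replaced by $\prod_jU(t_{j-1},x_u(t_{j-1}))$. The contraction constant is again at
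most $\kappa$, because $t_{j-1}\le t$ on $I_j$.
\end{proof}

Next we pass from fractional integrals to sums. Put
\[
b_m:=m^\alpha-(m-1)^\alpha,\qquad W_n:=\sum_{m=1}^nm^{2\alpha-2}.
\]

\begin{lemma}\label{lem:sum}
Let $\xi$ be a bounded measurable function from $I$ to a Banach space, and let
$\xi_j$ be its mean over $I_j$. Then
\[
\|I^\alpha\xi\|_C\le C\tau^\alpha\Big(\|\xi\|_\infty
+\max_{k\le N}\Big\|\sum_{j=1}^kb_{k-j+1}\xi_j\Big\|\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hol}, it is enough to estimate $I^\alpha\xi(t_k)$. For the step function
$\bar\xi$ with values $\xi_j$, we have
$\Gamma(1+\alpha)I^\alpha\bar\xi(t_k)=\tau^\alpha\sum_{j\le k}b_{k-j+1}\xi_j$.
In the integral $\int_0^{t_k}(t_k-s)^{\alpha-1}(\xi-\bar\xi)(s)\,ds$, the cell $I_k$
contributes at most $C\tau^\alpha\|\xi\|_\infty$. On each earlier cell,
$\xi-\bar\xi$ has mean zero, so that cell contributes at most $2\tau\|\xi\|_\infty$
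times the oscillation of the kernel on it. These oscillations add up to at most
$\tau^{\alpha-1}$.
\end{proof}

The letter $J$ will denote an interval of integers in $\{1,\dots,N\}$, and $|J|$ its
cardinality. The numbers $b_m$ decrease and $b_m\le m^{\alpha-1}$. Hence summation
by parts gives, for every integer $q\ge0$,
\begin{equation}\label{eq:abel}
\Big\|\sum_{2^q<m\le\min\{k,2^{q+1}\}}b_m\xi_{k-m+1}\Big\|
\le2^{q(\alpha-1)}\max_{|J|\le2^q}\Big\|\sum_{j\in J}\xi_j\Big\|.
\end{equation}
For $0\le\ell\le\lceil\log_2N\rceil$, let $\cD_\ell$ be the partition of
$\{1,\dots,N\}$ into consecutive blocks of length $2^\ell$, the last one possibly
shorter. Every $J$ is a disjoint union of such blocks, with at most two from each
$\cD_\ell$ and only with $2^\ell\le|J|$. We call this the dyadic decomposition
of $J$.

The next result resembles the Lov\'asz local lemma: its hypothesis involves only
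those constraints that depend on a given coordinate. This is what keeps factors
$\log N$ out of our bounds. Gaussian correlation is a familiar way of combining
constraints in the partial coloring method \cite[Chapter 3]{BN}; here it is used to
estimate translations.

\begin{lemma}\label{lem:local}
Let $Q$ be a positive definite form on $\R^N$ with $Q(\be_j)\le1$ for all $j$. Let
$\mathcal P$ be a finite family of seminorms on $\R^N$ such that
\[
\sum_{p\in\mathcal P,\ p(\be_j)\ne0}\gamma_Q\{p>1\}\le\frac1{10},\qquad j=1,\dots,N.
\]
Then there is $\eps\in\{-1,1\}^N$ with $p(\eps)\le180$ for all $p\in\mathcal P$.
\end{lemma}

\begin{proof}
Suppose $p(\be_j)\neq0$. On a line parallel to $\be_j$, the set $\{p\le1\}$ has
length at most $2/p(\be_j)$, and the conditional density of $\gamma_Q$ is at most
$(2\pi)^{-1/2}$. Since $\gamma_Q\{p\le1\}\ge9/10$, we get $p(\be_j)\le1$.

Let $\mathcal K:=\{y:p(y)\le2\text{ for all }p\in\mathcal P\}$. Let $\gamma'$ be
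$\gamma_Q$ conditioned on $\mathcal K$, and let $\psi$ be its density. By
Lemma~\ref{lem:GCI},
\begin{equation}\label{eq:dom}
\gamma'\{p'>t\}\le\gamma_Q\{p'>t\}\quad\text{for every seminorm $p'$ and every $t>0$.}
\end{equation}
Fix $j$, put $s:=1/10$, and let $y\in\mathcal K$. If $y+s\be_j\notin\mathcal K$,
then $p(y)>1$ for some $p\in\mathcal P$ with $p(\be_j)\ne0$. By \eqref{eq:dom}, this
event has $\gamma'$-probability at most $1/10$. If $y+s\be_j\in\mathcal K$, then
\[
1-\frac{\psi(y+s\be_j)}{\psi(y)}\le s|Q(y,\be_j)|+\frac{s^2}2,
\]
where $Q(\cdot,\cdot)$ is the associated bilinear form. Under $\gamma_Q$, the
variable $Q(y,\be_j)$ has variance $Q(\be_j)\le1$. So \eqref{eq:dom} gives
$\int|Q(y,\be_j)|\,d\gamma'\le1$. The total variation distance between $\gamma'$ and
its translate by $s\be_j$ is therefore
\[
\int\big(\psi(y)-\psi(y+s\be_j)\big)_+dy\le\frac1{10}+s+\frac{s^2}2<\frac14 .
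\]

Condition $\gamma'$ on a centered cube so large that these $N$ distances stay below
$1/3$. Then round each coordinate to the nearest multiple of $s/n$, for a large
integer $n$. Rounding commutes with translation by $s\be_j$, so it does not increase
the distances. We obtain a symmetric, finitely supported measure, on whose support
$p\le3$ for all $p\in\mathcal P$. Lemma~\ref{lem:KL} with $v_j=\be_j/60$ gives
$p(\eps/60)\le3$.
\end{proof}

\section{Existence of Balanced Selections}\label{sec:4}

We first choose signs, and then points of arbitrary sets. Let $P_d$ be the
projection of the Euclidean space $\R^n$ onto its first $d$ coordinates, with $P_d$
the identity for $d\ge n$. For given vectors $v_1,\dots,v_N$ and $y\in\R^N$, we write
$V_Jy:=\sum_{j\in J}y_jv_j$.

\begin{theorem}\label{thm:signs}
For any $v_1,\dots,v_N$ in the unit ball of $\R^n$, there is $\eps\in\{-1,1\}^N$
such that
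\[
\Big|P_d\sum_{j=1}^kb_{k-j+1}\eps_jv_j\Big|^2\le C\,W_{\min\{d,N\}}
\qquad\text{for all }d\ge1\text{ and }k\le N,
\]
where $C$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
\textit{Step 1. The Gaussian measure.} Put $\Pi_0:=P_1$ and
$\Pi_i:=P_{2^i}-P_{2^{i-1}}$ for $i\ge1$. Define $Q$ by
\[
5Q(y):=|y|^2+\sum_\ell\sum_{B\in\cD_\ell}\Big(\frac{|V_By|^2}{(\ell+1)^2}
+\sum_{i=0}^\ell\frac{|\Pi_iV_By|^2}{(\ell-i+1)^2}\Big).
\]
(Gaussians that penalize both the coefficients and the sums also occur in
\cite{Er}.) Since $\sum_i|\Pi_iv_j|^2\le1$, we have $5Q(\be_j)\le1+\pi^2/3<5$.

Let $y$ have law $\gamma_Q$, and let $R:\R^N\to\R^n$ be linear with
$|Ry|^2\le s^2Q(y)$ on $\R^N$. Then $\E|Ry|^2\le s^2\operatorname{rank}R$. Also
$\E|Ry|^2\le5\sum_j|R\be_j|^2$, because $5Q(y)\ge|y|^2$. If $\E|Ry|^2\le\mu^2$, the
Gaussian concentration inequality gives
\begin{equation}\label{eq:conc}
\gamma_Q\{|Ry|>t\mu\}\le\exp\big(-t^2\mu^2/(8s^2)\big),\qquad t\ge2.
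\end{equation}

\textit{Step 2. The constraints.} For $k\le N$ and $0\le i\le\lceil\log_2N\rceil$, put
\[
R_{k,i}y:=\sum_{m\le\min\{k,2^i\}}b_m\,y_{k-m+1}v_{k-m+1}.
\]
We apply \eqref{eq:conc} to the following maps.
\begin{itemize}
\item[(a)] $R=V_B$ for $B\in\cD_\ell$, with $s^2=5(\ell+1)^2$ and
$\mu^2=5\cdot2^\ell$.
\item[(b)] $R=\Pi_iV_B$ for $B\in\cD_\ell$ and $i\le\ell$, with
$s^2=5(\ell-i+1)^2$ and $\mu^2=5\cdot2^i(\ell-i+1)^4$. Here we use
$\operatorname{rank}R\le2^i$.
\item[(c)] Only when $\alpha=1/2$: $R=R_{k,i}$, with $s$ an absolute constant and
$\mu^2=5(i+1)$. Indeed, $\sum_{m\le2^i}b_m^2\le i+1$. Moreover, the dyadic
decomposition gives $|V_Jy|\le C(q+1)^2Q(y)^{1/2}$ for $|J|\le2^q$, and so
$|R_{k,i}y|\le CQ(y)^{1/2}$ by \eqref{eq:abel}.
\end{itemize}
A given coordinate $y_j$ enters one map (a) for each $\ell$, one map (b) for each
pair $i\le\ell$, and at most $2^i$ maps (c) for each $i$. The corresponding
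probabilities add up to at most
\[
\sum_{\ell\ge0}e^{-t^22^\ell/(8(\ell+1)^2)}
+\sum_{0\le i\le\ell}e^{-t^22^i(\ell-i+1)^2/8}
+\sum_{i\ge0}2^ie^{-ct^2(i+1)} .
\]
This is below $1/10$ for a large absolute constant $t$. Lemma~\ref{lem:local},
applied to the seminorms $|R\,\cdot|/(t\mu)$, gives signs with $|R\eps|\le C\mu$ for
all these maps.

\textit{Step 3. Summation.} Fix $d$ and $k$, and let $i\ge0$ be the least integer
with $2^i\ge\min\{d,N\}$. Then $W_{2^i}\le2W_{\min\{d,N\}}$ and
$W_{2^i}\ge\max\{1,2^{i(2\alpha-1)}\}$. We split the sum according to the lag
$m=k-j+1$.

The lags $m\le2^i$ give $R_{k,i}\eps$. By (a), $|V_J\eps|\le C|J|^{1/2}$ for all $J$.
If $\alpha\neq1/2$, then \eqref{eq:abel} yields
\[
|R_{k,i}\eps|\le1+C\sum_{q<i}2^{q(\alpha-1/2)}\le CW_{2^i}^{1/2}.
\]
If $\alpha=1/2$, the bound $|R_{k,i}\eps|\le CW_{2^i}^{1/2}$ follows from (c), since
$W_{2^i}\ge(i+1)/2$.

Lags $m>2^i$ occur only if $2^i<N$, and then $d\le2^i$. For $B\in\cD_\ell$ with
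$\ell\ge i$, (b) gives
\[
|P_dV_B\eps|\le C\sum_{i'\le i}2^{i'/2}(\ell-i'+1)^2\le C2^{i/2}(\ell-i+1)^2 .
\]
Using (a) for the levels $\ell<i$, we get $|P_dV_J\eps|\le C2^{i/2}(q-i+1)^3$
whenever $q\ge i$ and $|J|\le2^q$. By \eqref{eq:abel}, and because $\alpha<1$, these
lags contribute at most
\[
C2^{i/2}\sum_{q\ge i}2^{q(\alpha-1)}(q-i+1)^3\le C2^{i(\alpha-1/2)}\le CW_{2^i}^{1/2}.
\qedhere
\]
\end{proof}

To pass from signs to selections we use repeated halving, in the manner of
Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{theorem}\label{thm:round}
Assume (H1). Let $F_1,\dots,F_N$ be subsets of the unit ball of $\overline Y$, and
let $w_j\in\cc F_j$. For $v_j\in F_j$, let $\xi$ be the step function with values
$\xi_j:=v_j-w_j$.
\begin{itemize}
\item[(1)] If $X$ and $Y$ are Hilbert spaces, the $v_j$ can be chosen so that
$\|\cG\xi\|_C\le C\rho_N$.
\item[(2)] If $0<\omega\le\alpha$ and $\omega<1-\theta$, the $v_j$ can be chosen so
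that $\|\cG\xi\|_C\le C_\omega N^{-\omega}$.
\end{itemize}
\end{theorem}

\begin{proof}
Both bounds are at least $cN^{-\alpha}$. Moving each $w_j$ by at most $1/N$, we may
therefore assume that it is the mean of a list of $2^{n_0}$ points of $F_j$, with
repetitions allowed and with $n_0$ independent of $j$.

Let $c_1:=\max\{1,\|G\|\}$, and define $K_\nu:\overline Y\to\overline X$ by
\[
K_0(w',w''):=(0,w''),\qquad K_\nu(w',w''):=\big(K(G/c_1)^{\nu-1}w',\,0\big),\quad\nu\ge1.
\]
Thus $K_0$ is a contraction of rank $r$, and every other $K_\nu$ is $K$ composed with
contractions. We have
$\cG=I^{1-\alpha}I^\alpha K_0+\sum_{\nu\ge1}c_1^{\nu-1}I^{(\nu-1)\alpha}I^\alpha K_\nu$.
Since $\sum_\nu(2c_1a^\alpha)^\nu/\Gamma(1+\nu\alpha)<\infty$, estimate
\eqref{eq:hol} gives, for every $w\in L^\infty(I,\overline Y)$,
\begin{equation}\label{eq:G}
\|\cG w\|_C\le C\sup_{\nu\ge0}2^{-\nu}\|I^\alpha K_\nu w\|_C\le C\|I^\alpha w\|_C .
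\end{equation}

(1) Let $\widehat K:=(2^{-\nu}K_\nu)_{\nu\ge0}:\overline Y\to\ell_2(\overline X)$,
and let $H$ be the finite dimensional span of all listed points. Take an orthonormal
basis $(e_m)$ of $H$ such that the vectors $\widehat Ke_m$ are orthogonal, with norms
$s_1\ge s_2\ge\cdots$. Put $s_m:=0$ for $m>\dim H$. On any subspace of dimension at
most $d$, the squared Hilbert--Schmidt norm of $K_\nu$ is at most $r$ for $\nu=0$,
and at most $\sum_{m\le d}\sigma_m^2$ for $\nu\ge1$. As $\sigma_1>0$, it follows that
$\sum_{m\le d}s_m^2\le C\sum_{m\le d}\sigma_m^2$ for every $d$. Summing by parts, we
obtain
\[
\sum_{d\ge1}(s_d^2-s_{d+1}^2)W_{\min\{d,N\}}=\sum_{m\le N}m^{2\alpha-2}s_m^2
\le CN^{2\alpha}\rho_N^2 .
\]
In the basis $(e_m)$, we have
$\|\widehat Ky\|^2=\sum_d(s_d^2-s_{d+1}^2)|P_dy|^2$ for $y\in H$. Define a seminorm
on $H^N$ by
\[
p(y_1,\dots,y_N):=\max_{k\le N}\Big\|\widehat K\sum_{j\le k}b_{k-j+1}y_j\Big\|.
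\]
By Theorem~\ref{thm:signs}, any $y_1,\dots,y_N\in H$ admit signs with
\begin{equation}\label{eq:p}
p(\eps_1y_1,\dots,\eps_Ny_N)\le CN^\alpha\rho_N\max_j\|y_j\|.
\end{equation}

Suppose that the current lists have $2^n$ points each, $n\ge1$. Split the $j$th list
into pairs $(v^i,\tilde v^i)$. By the parallelogram law, the two points of each pair
can be ordered so that $y_j:=2^{-n}\sum_i(v^i-\tilde v^i)$ has norm at most
$2^{(1-n)/2}$. Keeping only the first members changes the mean of the list by $y_j$,
and keeping only the second members changes it by $-y_j$. Make these $N$ choices
according to \eqref{eq:p}. After $n_0$ rounds, each list is a single point
$v_j\in F_j$, and
\[
p(\xi_1,\dots,\xi_N)\le CN^\alpha\rho_N\sum_{n\ge1}2^{(1-n)/2}.
\]
Now \eqref{eq:G} and Lemma~\ref{lem:sum} give
$\|\cG\xi\|_C\le C\|I^\alpha\widehat K\xi\|_C\le C\rho_N$.

(2) Choose $\theta<\theta_1<\theta_2<1-\omega$. Then
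$\beta_n(K_\nu)\le Cn^{\theta_1}$ for all $n$ and $\nu$. For $\nu\ge1$ this follows
from the definition of $\theta$. For $\nu=0$, a vertex of
$\{y\in[-1,1]^n:\sum_jy_jK_0v_j=0\}$ has at most $r$ coordinates different from
$\pm1$, and rounding them gives $\beta_n(K_0)\le r$.

We claim that every finite sequence $(v_j)$ in the unit ball of $\overline Y$, of any
length, admits signs with
\begin{equation}\label{eq:claim}
\|K_\nu V_J\eps\|\le C2^\nu|J|^{\theta_2}\quad\text{for all $\nu$ and all intervals $J$.}
\end{equation}
There are finitely many sign vectors, so it suffices to treat $\nu\le\nu_0$ with $C$
independent of $\nu_0$. For $B\in\cD_\ell$, apply Lemma~\ref{lem:DNTT} to the norm
$\|K_\nu V_By\|+\max_{j\in B}|y_j|$ on $\R^B$, with $\beta=C2^{\ell\theta_1}$. Call
the resulting form $Q_{\ell,B,\nu}$, and put
\[
Q(y):=\frac13\sum_{\nu\le\nu_0}\sum_\ell\sum_{B\in\cD_\ell}
\frac{Q_{\ell,B,\nu}(y|_B)}{(\ell+1)^2(\nu+1)^2}.
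\]
This form is positive definite, and $Q(\be_j)\le1$ because $(\pi^2/6)^2<3$. Under
$\gamma_Q$, the covariance of $y|_B$ is at most $3(\ell+1)^2(\nu+1)^2$ times that of
$\gamma_{Q_{\ell,B,\nu}}$. The Gaussian mean of a seminorm increases with the
covariance, so
\[
\E\|K_\nu V_By\|\le C(\nu+1)(\ell+1)^{7/2}2^{\ell\theta_1}.
\]
By Markov's inequality, $\|K_\nu V_By\|$ exceeds $30(\ell+1)^2(\nu+1)^2$ times this
bound with probability at most $(30(\ell+1)^2(\nu+1)^2)^{-1}$. For the blocks
containing a given $j$, these probabilities add up to less than $1/10$.
Lemma~\ref{lem:local} gives signs with
\[
\|K_\nu V_B\eps\|\le C(\nu+1)^3(\ell+1)^{11/2}2^{\ell\theta_1}\le C2^\nu2^{\ell\theta_2},
\]
and \eqref{eq:claim} follows by dyadic decomposition.

Suppose again that the lists have $2^n$ points each, and split them into pairs.
Arrange the $2^{n-1}N$ vectors $(v^i-\tilde v^i)/2$ list after list, and apply
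\eqref{eq:claim}. Keep $v^i$ if its sign is $+1$, and $\tilde v^i$ otherwise. The sum
over $j\in J$ of the changes in the means has an image under $K_\nu$ of norm at most
$C2^\nu2^{1-n}(2^{n-1}|J|)^{\theta_2}$. This is summable over $n$. The final points
therefore satisfy $\|K_\nu\sum_{j\in J}\xi_j\|\le C2^\nu|J|^{\theta_2}$. By
\eqref{eq:G}, Lemma~\ref{lem:sum} and \eqref{eq:abel},
\[
\|\cG\xi\|_C\le CN^{-\alpha}\sum_{1\le2^q\le N}2^{q(\alpha-1+\theta_2)}\le CN^{-\omega},
\]
because $\alpha-1+\theta_2<\alpha-\omega$ and $\alpha-\omega\ge0$.
\end{proof}

\section{Main Results}\label{sec:5}

We begin with the upper bounds.

\begin{theorem}\label{thm:upper}
Assume (H1)--(H4). Then $d(z,\Tr_U)\le CN^{-\alpha}$ for every $z\in\Tr_N$.
Moreover, for all $N\ge1$:
\begin{itemize}
\item[(1)] if $X$ and $Y$ are Hilbert spaces, then
\[
d_H(\Tr_N,\Trc)\le C\rho_N=CN^{-\alpha}\Big(\sum_{m=1}^Nm^{2\alpha-2}\sigma_m^2\Big)^{1/2};
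\]
\item[(2)] if $0<\omega\le\alpha$ and $\omega<1-\theta$, then
$d_H(\Tr_N,\Trc)\le C_\omega N^{-\omega}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $z\in\Tr_N$ have control $u$. By Lemma~\ref{lem:fil}(1) and (H3),
$d(u(t),U(t,x(t)))\le C\tau^\alpha$. Lemma~\ref{lem:fil}(2), with $\delta=0$, gives
the first assertion. Since $\Tr_U\subset\Trc$, this also bounds $d(z,\Trc)$.

Conversely, let $z=(x,\eta)\in\Trc$ have input $w$, and put
$F_j:=F(t_{j-1},x(t_{j-1}))$. By Lemma~\ref{lem:fil}(1), (H2) and (H3), the sets
$F_j$ lie in a ball of radius $C$, and $d_H(F(t,x(t)),F_j)\le C\tau^\alpha$ on $I_j$.
Hence $d(w(t),\cc F_j)\le C\tau^\alpha$ a.e. on $I_j$. By Jensen's inequality, the
mean $\bar w_j$ of $w$ over $I_j$ is within $C\tau^\alpha$ of some $w_j\in\cc F_j$.

After scaling, Theorem~\ref{thm:round} provides points
$v_j=\phi(t_{j-1},x(t_{j-1}),u_j)$ with $u_j\in U(t_{j-1},x(t_{j-1}))$. Let $u$ be
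the step function with values $u_j$. On $I_j$,
\[
w-\phi(\cdot,x,u)=(w-\bar w_j)+(\bar w_j-w_j)+(w_j-v_j)+\big(v_j-\phi(\cdot,x,u_j)\big).
\]
The first term has mean zero on each cell, so its image under $\cG$ is
$O(\tau^\alpha)$ by \eqref{eq:G} and Lemma~\ref{lem:sum}. The second and fourth terms
are uniformly $O(\tau^\alpha)$. The image of the third is bounded by
Theorem~\ref{thm:round}. Thus
\[
\delta=\|z-\cH(z)-\cG\phi(\cdot,x,u)\|_C=\|\cG(w-\phi(\cdot,x,u))\|_C
\]
is at most $C\rho_N$ in case (1), and at most $C_\omega N^{-\omega}$ in case (2).
Lemma~\ref{lem:fil}(2) gives $d(z,\Tr_N)\le C\delta$.
\end{proof}

For the lower bounds we use the linear autonomous system
\begin{equation}\label{eq:model}
L\,{}^C\!D_t^\alpha[Mx]+Ex=u,\qquad x(0)=0,\qquad u(t)\in U,
\end{equation}
where $T=Y$, $g=0$, and $U$ is a fixed nonempty closed subset of the unit ball of
$Y$. It satisfies (H2)--(H4). We add one hypothesis, which is trivial for $E=0$.
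\begin{itemize}
\item[(H5)] $\|KEx\|\le C\|x\|$ for all $x\in D(M)$.
\end{itemize}
Let $x$ and $x_*$ be the states of \eqref{eq:model} with inputs $u$ and $w$. Then
$x-x_*=Ky$, where $y=I^\alpha(u-w)+I^\alpha Gy$. Hence
$KI^\alpha(u-w)=(x-x_*)+I^\alpha KE(x-x_*)$, and (H5) gives
\begin{equation}\label{eq:red}
\|KI^\alpha(u-w)\|_C\le C\|x-x_*\|_C .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $X$ and $Y$ be Hilbert spaces, and assume (H1) and (H5). There is a set $U$,
depending only on $K$ and consisting of $0$ and an orthonormal system, for which
\eqref{eq:model} satisfies
\[
d_H(\Tr_N,\Trc)\ge c\rho_N\qquad\text{for all }N\ge1 .
\]
\end{theorem}

\begin{proof}
\textit{Step 1. The control set.} We define $e_1,e_2,\ldots\in Y$ inductively. If
$\sigma_{2m-1}=0$, put $e_m:=0$. Otherwise choose a unit vector $e_m$, orthogonal to
$e_i$ and $K^*Ke_i$ for all $i<m$, with $\|Ke_m\|\ge\sigma_{2m-1}/2$. This is
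possible because only $2m-2$ linear conditions are imposed. The vectors $Ke_m$ are
mutually orthogonal. Let $U:=\{0,e_1,e_2,\dots\}$.

We measure time in units of $\tau$, so that $I$ becomes $[0,N]$ and the cells have
length one. For a step control $u$ and a relaxed input $w$, put
\[
\zeta_m(t):=\int_0^t\alpha(t-s)^{\alpha-1}\langle u(s)-w(s),e_m\rangle\,ds .
\]
Our inputs will involve finitely many $e_m$. By \eqref{eq:red},
\begin{equation}\label{eq:zeta}
\|x-x_*\|_C^2\ge c\,N^{-2\alpha}\sum_m\zeta_m(t)^2\|Ke_m\|^2\qquad\text{for all }t\in[0,N].
\end{equation}

\textit{Step 2. The relaxed input.} Fix an integer $\Lambda\ge4$ with
$(\Lambda-2)^{\alpha-1}\le1/4$, and let $\Lambda^{\ell_0}\le N<\Lambda^{\ell_0+1}$.
The only \emph{window} of level $\ell_0$ is $[0,\Lambda^{\ell_0}]$. Each window of
level $\ell\ge0$ has length $n=\Lambda^\ell$. We divide it into two windows of level
$\ell-1$ and length $n/\Lambda$, one at each end, and a \emph{gap} between them, whose
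length is at least $n/2$. Windows of level $\ell\ge0$ have integer endpoints, and any
two of them are at distance at least $(\Lambda-2)n$. Define
\[
w:=\frac1{2n}\sum_{2n<m\le4n}e_m\quad\text{on the gaps of the windows of level }\ell,
\qquad n=\Lambda^\ell,\quad 0\le\ell\le\ell_0,
\]
and $w:=0$ elsewhere. Then $w(t)\in\operatorname{conv}U$, and different levels use
disjoint sets of indices $m$.

\textit{Step 3. One level.} Fix any step control $u$ with values in $U$. Let
$\Omega=[s_0,s_0+n]$ be a window of level $\ell\ge0$, with left and right subwindows
$\Omega'$ and $\Omega''$, and suppose that $\sigma_{8n}>0$. Since $\Omega$ consists
of $n$ cells, there are at least $n$ indices $m$ with $2n<m\le4n$ such that $u\neq e_m$
a.e. on $\Omega$. Fix such an $m$, and let $t'\in\Omega'$, $t''\in\Omega''$. We
compare $\zeta_m(t')$ with $\zeta_m(t'')$.

The function $\langle u,e_m\rangle$ is nonnegative and vanishes on $\Omega$, so its
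contribution to $\zeta_m$ is nonincreasing there. The function
$\langle w,e_m\rangle$ equals $1/(2n)$ on the gaps of the windows of level $\ell$,
and is zero elsewhere. In $\int_0^t\alpha(t-s)^{\alpha-1}\langle w,e_m\rangle\,ds$,
the gap of $\Omega$ contributes nothing at $t=t'$, and at least
$\frac\alpha4n^{\alpha-1}$ at $t=t''$. The earlier gaps lie before $s_0-D$, where
$D:=(\Lambda-2)n$. From $t'$ to $t''$, their contribution drops by at most
\begin{align*}
\frac1{2n}\int_{-\infty}^{s_0-D}\alpha\big[(t'-s)^{\alpha-1}-(t''-s)^{\alpha-1}\big]ds
&=\frac{(t''-s_0+D)^\alpha-(t'-s_0+D)^\alpha}{2n}\\
&\le\frac\alpha2D^{\alpha-1}\le\frac\alpha8n^{\alpha-1}.
\end{align*}
Therefore $\zeta_m(t')-\zeta_m(t'')\ge\frac\alpha8n^{\alpha-1}$ for all
$t'\in\Omega'$ and $t''\in\Omega''$. It follows that
$|\zeta_m|\ge\frac\alpha{16}n^{\alpha-1}$ on the whole of $\Omega'$ or on the whole
of $\Omega''$. One of the two subwindows serves for at least $n/2$ indices $m$. At
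every point $t$ of that subwindow,
\begin{equation}\label{eq:level}
\sum_{2n<m\le4n}\zeta_m(t)^2\|Ke_m\|^2\ge c\,n^{2\alpha-1}\sigma_{8n}^2 .
\end{equation}
If $\sigma_{8n}=0$, then \eqref{eq:level} holds on both subwindows.

\textit{Step 4. All levels at one instant.} Starting from level $\ell_0$, pass each
time to a subwindow on which \eqref{eq:level} holds. At a point $t$ of the last
subwindow,
\[
\sum_m\zeta_m(t)^2\|Ke_m\|^2\ge c\sum_{\ell=0}^{\ell_0}\Lambda^{\ell(2\alpha-1)}
\sigma_{8\Lambda^\ell}^2\ge\frac c{8\Lambda}\sum_{8\le m\le N}m^{2\alpha-2}\sigma_m^2 .
\]
The last inequality follows by grouping the indices
$8\Lambda^\ell\le m<8\Lambda^{\ell+1}$. For the terms with $m\le7$, use instead the
relaxed input $w\equiv e_1/2$. Then $|\zeta_1(1)|=1/2$ for every step control, so the
sum in \eqref{eq:zeta} at $t=1$ is at least $\sigma_1^2/16$. Neither of the two inputs
depends on $u$. By \eqref{eq:zeta}, one of them gives a relaxed trajectory at distance
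at least $c\rho_N$ from $\Tr_N$.
\end{proof}

In Banach spaces, the lower bound follows from the pigeonhole argument of Beck
\cite{Be}.

\begin{theorem}\label{thm:banach}
Assume (H1) and (H5). Let $\Delta_N$ be the supremum of $d_H(\Tr_N,\Trc)$ for
\eqref{eq:model} over all finite nonempty subsets $U$ of the unit ball of $Y$. Then
\[
\sup\{\omega\ge0:\Delta_N=O(N^{-\omega})\}=\min\{\alpha,1-\theta\}.
\]
\end{theorem}

\begin{proof}
The sequence $\Delta_N$ is bounded, and the constant in Theorem~\ref{thm:upper}(2) is
uniform in $U$. So the left side is at least the right side.

Suppose that $\Delta_N\le CN^{-\omega}$. Take a unit vector $y$, $U=\{0,y\}$ and
$w\equiv y/2$. Evaluating \eqref{eq:red} at $t_1$ gives $\Delta_N\ge cN^{-\alpha}$.
Hence $\omega\le\alpha<1$.

Now let $n$ be large, let $\|y_1\|,\dots,\|y_n\|\le1$, and put
\[
U:=\{0,y_1,\dots,y_n\},\qquad N:=\lfloor n/(2\log_2(n+1))\rfloor .
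\]
There are at most $(n+1)^N\le2^{n/2}$ step controls. Each $\chi\in\{0,1\}^n$ defines a
constant relaxed input $n^{-1}\sum_j\chi_jy_j$. At least $2^{n/2}$ of the $\chi$ give
trajectories within $\Delta_N$ of one and the same $N$-step trajectory. A Hamming ball
of radius $n/10$ has at most $2^{0.47n}$ points. So two of these, $\chi$ and $\chi'$,
differ in more than $n/10$ places. Evaluating \eqref{eq:red} at $t=a$ for both, we get
\[
\Big\|\sum_j(\chi_j-\chi'_j)Ky_j\Big\|\le Cn\Delta_N\le Cn^{1-\omega}\log n .
\]
This assigns signs to more than $n/10$ of the vectors. Signing the others optimally,
we obtain $\beta_n(K)\le\beta_{\lfloor9n/10\rfloor}(K)+Cn^{1-\omega}\log n$. Iteration
gives $\beta_n(K)\le Cn^{1-\omega}\log n$, and so $\theta\le1-\omega$.
\end{proof}

For the optimal control problems we obtain a Bogolyubov theorem with a rate.

\begin{corollary}\label{cor:value}
Assume (H1)--(H4), and let $\Psi$ be Lipschitz. In case (1) of
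Theorem~\ref{thm:upper} put $\delta_N:=\rho_N$, and in case (2) put
$\delta_N:=N^{-\omega}$. Then
\[
\inf(P)=\inf(RP),\qquad|\inf(P_N)-\inf(RP)|\le C\delta_N .
\]
If $z_*$ solves $(RP)$, there are $z_N\in\Tr_N$ with $\|z_N-z_*\|_C\le C\delta_N$ and
$\Psi(z_N)\le\inf(P_N)+C\delta_N$. For the system of Theorem~\ref{thm:lower} and each
$N$, some $1$-Lipschitz $\Psi$ has $\inf(P_N)-\inf(RP)\ge c\rho_N$.
\end{corollary}

\begin{proof}
The infima are finite by Lemma~\ref{lem:fil}. We have $\rho_N\to0$, because
$\sigma_m\le\|K\|$. By Theorem~\ref{thm:upper}, $\Tr_U$ is therefore dense in $\Trc$,
and the upper bounds follow from the Lipschitz property of $\Psi$. For the last
assertion take $\Psi(z):=\|z-z_*\|_C$, with $z_*$ the relaxed trajectory found in the
proof of Theorem~\ref{thm:lower}.
\end{proof}

\begin{example}
Consider the fractional Barenblatt--Zheltov--Kochina equation
\[
{}^C\!D_t^\alpha(x-\Delta x)-\Delta x=f(t,x,u)
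\]
in a smooth bounded domain of $\R^3$, with Dirichlet conditions. Take $X=H_0^1$,
$Y=Z=L^2$, $L=\mathrm{Id}$, and $M=1-\Delta$, $E=-\Delta$ on $H^2\cap H^1_0$. Then
(H1) holds, and so does (H5), since $KEx=x-Kx$. By Weyl's law,
$\sigma_m\asymp m^{-1/3}$. Under (H2)--(H4), the worst-case error in the energy norm
is thus of exact order $N^{-\alpha}$ for $\alpha<5/6$, $N^{-5/6}\sqrt{\log N}$ for
$\alpha=5/6$, and $N^{-5/6}$ for $5/6<\alpha<1$.
\end{example}

\begin{remark}
The third rate in \eqref{eq:phase} is not caused by the uniform grid or by the sup
norm. In Theorem~\ref{thm:lower}, let $E=0$ and $w\equiv(2N)^{-1}\sum_{m\le2N}e_m$. A
control with at most $N$ values, whatever its switching times, misses at least $N$ of
these $e_m$. Hence $\|x(t)-x_*(t)\|\ge c\,t^\alpha N^{-1/2}\sigma_{4N}$ for all
$t\in I$. The integral cost $\int_I\|x(t)-x_*(t)\|\,dt$ then has a gap of at least
$cN^{-1/2}\sigma_{4N}$.
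\end{remark}

\begin{remark}
In Banach spaces, compactness of $L^{-1}$ and $M^{-1}$ does not guarantee any positive
order. Let $X=Y=Z=\ell_1$ and $E=0$, and let $L^{-1}=M^{-1}$ be diagonal with entries
$(\log(m+1))^{-1/2}$. Then $\beta_n(K)\ge n/\log(n+1)$, so that $\theta=1$ in
Theorem~\ref{thm:banach}.
\end{remark}

\section{Conclusions}\label{sec:6}

For Sobolev type systems of order $0<\alpha<1$ that satisfy (H1)--(H4), we have
bounded the error made in replacing a relaxed solution by a control with $N$ equal
steps. In Hilbert spaces, formula \eqref{eq:rho} gives the worst-case error up to
constants, for every operator $K$. In separable Banach spaces, the worst-case order is
$\min\{\alpha,1-\theta\}$. The lower bounds hold already for linear autonomous systems
with $KE$ bounded.

Our selections depend on the whole relaxed trajectory, and we prove their existence
without an efficient algorithm. The constants are not uniform as $\alpha\to1$, and
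systems with $EM^{-1}$ unbounded are not covered.

\begin{thebibliography}{99}\small

\bibitem{Ba1} Banaszczyk, W.: A Beck--Fiala-type theorem for Euclidean norms.
European J. Combin. 11, 497--500 (1990)

\bibitem{Ba2} Banaszczyk, W.: On series of signed vectors and their rearrangements.
Random Structures Algorithms 40, 301--316 (2012)

\bibitem{BN} Bansal, N., Nikolov, A.: Discrepancy theory: an algorithmic and geometric
perspective. arXiv:2608.00140 (2026)

\bibitem{BZK} Barenblatt, G.I., Zheltov, Iu.P., Kochina, I.N.: Basic concepts in the
theory of seepage of homogeneous liquids in fissured rocks. J. Appl. Math. Mech. 24,
1286--1303 (1960)

\bibitem{Be} Beck, J.: Roth's estimate of the discrepancy of integer sequences is
nearly sharp. Combinatorica 1, 319--325 (1981)

\bibitem{CN} Covitz, H., Nadler, S.B.: Multi-valued contraction mappings in
generalized metric spaces. Israel J. Math. 8, 5--11 (1970)

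\bibitem{DNTT} Dadush, D., Nikolov, A., Talwar, K., Tomczak-Jaegermann, N.: Balancing
vectors in any norm. In: Proc. 59th IEEE Symposium on Foundations of Computer Science,
1--10 (2018)

\bibitem{DNT} Debbouche, A., Nieto, J.J., Torres, D.F.M.: Optimal solutions to
relaxation in multiple control problems of Sobolev type with nonlocal nonlinear
fractional differential equations. J. Optim. Theory Appl. 174, 7--31 (2017);
arXiv:1504.05153

\bibitem{DF} Dontchev, A.L., Farkhi, E.M.: Error estimates for discretized
differential inclusions. Computing 41, 349--358 (1989)

\bibitem{Er} Ercan, E.: Vector balancing in convex order. arXiv:2609.38228 (2026)

\bibitem{FWZ} Fe\v{c}kan, M., Wang, J., Zhou, Y.: Controllability of fractional
functional evolution equations of Sobolev type via characteristic solution operators.
J. Optim. Theory Appl. 156, 79--95 (2013)

\bibitem{Gr} Grammel, G.: Towards fully discretized differential inclusions.
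Set-Valued Anal. 11, 1--8 (2003)

\bibitem{GFL} Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total
variation. arXiv:2609.11189 (2026)

\bibitem{HS} Hante, F.M., Sager, S.: Relaxation methods for mixed-integer optimal
control of partial differential equations. Comput. Optim. Appl. 55, 197--225 (2013)

\bibitem{HP} Hu, S., Papageorgiou, N.S.: Handbook of Multivalued Analysis, Vol. I.
Kluwer, Dordrecht (1997)

\bibitem{KL} Karingula, S.R., Lovett, S.: An elementary proof of the Koml\'os
conjecture. arXiv:2609.20979 (2026)

\bibitem{KST} Kilbas, A.A., Srivastava, H.M., Trujillo, J.J.: Theory and Applications
of Fractional Differential Equations. Elsevier, Amsterdam (2006)

\bibitem{LLF} Liu, X., Liu, Z., Fu, X.: Relaxation in nonconvex optimal control
problems described by fractional differential equations. J. Math. Anal. Appl. 409,
446--458 (2014)

\bibitem{LSV} Lov\'asz, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems
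and matrices. European J. Combin. 7, 151--160 (1986)

\bibitem{OA} OpenAI: The Euclidean Steinitz--Bergstr\"om theorem. Preprint,
github.com/openai/math (2026)

\bibitem{Pi} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey.
S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique (1981)

\bibitem{Ro} Royen, T.: A simple proof of the Gaussian correlation conjecture extended
to some multivariate gamma distributions. Far East J. Theor. Stat. 48, 139--145 (2014)

\bibitem{SBD} Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in
mixed-integer optimal control. Math. Program. 133, 1--23 (2012)

\bibitem{Sa1} Sandberg, M.: Convergence of the forward Euler method for nonconvex
differential inclusions. SIAM J. Numer. Anal. 47, 308--320 (2008)

\bibitem{Sa2} Sandberg, M.: The forward Euler scheme for nonconvex Lipschitz
differential inclusions converges with rate one. arXiv:0901.4811 (2009)

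\bibitem{So} Sopasakis, P.: Sampled-data optimal control of linear fractional-order
systems. arXiv:2609.12961 (2026)

\end{thebibliography}

\end{document}
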